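\documentclass[10pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}

\title{Beyond subadditivity of the log-Sobolev constant on convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We strengthen the subadditivity inequality of Courtade and Wang for log-Sobolev constants.
If all exponential tilts of the factors have log-Sobolev constant at most $L$, the log-Sobolev constant of their convolution is within $8L$ of the lower bound given by exponential test functions, whatever the dimension and the number of factors.
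For such measures, the constant converges at rate $O(1/n)$ in the central limit theorem, and this rate can be attained.
We also show that, when the dimension is unrestricted, the Courtade--Wang inequalities are the only constraints among the finite, positive log-Sobolev constants of partial convolutions.
\end{abstract}

\section{Introduction}

\subsection{Background}

We write $\cP(\R^d)$ for the Borel probability measures on $\R^d$, $D(\cdot\|\cdot)$ for relative entropy, and $\gamma_t$ for the $N(0,tI)$ distribution.
\begin{definition}
The \emph{log-Sobolev constant} $C_{LS}(\mu)\in[0,\infty]$ of $\mu\in\cP(\R^d)$ is the infimum of those $C\geq0$ for which
\begin{equation}
\Ent_\mu(f^2):=\int f^2\log\frac{f^2}{\int f^2\,d\mu}\,d\mu\leq 2C\int|\nabla f|^2\,d\mu
\label{eq:lsi}
\end{equation}
for every bounded $C^1$ function $f$ with bounded gradient.
\end{definition}

This constant governs Gaussian concentration and the decay of entropy along Langevin dynamics.
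It is invariant under translations and scales quadratically under dilations.
On a product measure it equals the largest of the constants of the factors, and $C_{LS}(\gamma_t)=t$.
See \cite{BGL} for these facts.

Given $\mu_1,\ldots,\mu_n\in\cP(\R^d)$ and a nonempty $S\subset[n]$, let $\mu_S$ be the convolution of the $\mu_i$ with $i\in S$.
A \emph{fractional cover} of $[n]$ is a family of numbers $r_S\geq0$, indexed by the nonempty subsets of $[n]$, with $\sum_{S\ni i}r_S\geq1$ for all $i$.
It is a \emph{fractional partition} if all these sums equal $1$.
Courtade and Wang \cite{CW} proved that every fractional cover satisfies
\begin{equation}
C_{LS}(\mu_{[n]})\leq\sum_S r_S\,C_{LS}(\mu_S).
\label{eq:CW}
\end{equation}
Let $\nu_n$ be the law of $n^{-1/2}(X_1+\cdots+X_n)$, where the $X_i$ are i.i.d.\ with law $\mu$.
It follows from \eqref{eq:CW} that $C_{LS}(\nu_n)$ is non-increasing.
Courtade and Wang conjectured that it tends to $1$ when $\mu$ is isotropic and $C_{LS}(\mu)<\infty$, and they suggested $O(1/n)$ as the rate.

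Our results involve two quantities defined through the exponential tilts of a measure.
\begin{definition}
Suppose that $\Lambda_\mu(\theta)=\log\int e^{\theta\cdot x}\,d\mu(x)$ is finite for all $\theta\in\R^d$.
Set
\[
d\mu^\theta(x)=e^{\theta\cdot x-\Lambda_\mu(\theta)}\,d\mu(x),\qquad
h_\mu(\theta)=D(\mu^\theta\|\mu)=\theta\cdot\nabla\Lambda_\mu(\theta)-\Lambda_\mu(\theta),
\]
and
\[
\kappa(\mu)=\sup_{\theta\neq0}\frac{2h_\mu(\theta)}{|\theta|^2},\qquad
L(\mu)=\sup_{\theta\in\R^d}C_{LS}(\mu^\theta).
\]
If $\Lambda_\mu$ is not finite everywhere, set $\kappa(\mu)=L(\mu)=\infty$.
\end{definition}

By Herbst's argument, $\Lambda_\mu$ is finite whenever $C_{LS}(\mu)$ is.
The number $\kappa(\mu)$ is the best constant in \eqref{eq:lsi} for the functions $f(x)=e^{\theta\cdot x/2}$, so
\[
\kappa(\mu)\leq C_{LS}(\mu)\leq L(\mu).
\]
Since $h_{\mu*\nu}=h_\mu+h_\nu$, the value of $\kappa$ on a convolution can be computed from the Laplace transforms of the factors.

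\subsection{Main results}

Our main theorem allows any term $C_{LS}(\mu_S)$ in \eqref{eq:CW} with $L(\mu_S)<\infty$ to be replaced by the contribution of exponential functions alone.
The error is a maximum over the replaced terms rather than a sum, weighted by the overlap of the cover.

\begin{theorem}
\label{thm:main}
Let $\mu_1,\ldots,\mu_n\in\cP(\R^d)$, and let $(r_S)$ be a fractional cover of $[n]$.
Put
\[
\cS=\{S:r_S>0\},\qquad \Delta=\max_{S\in\cS}\ \sum_{T:\,T\cap S\neq\emptyset}r_T.
\]
Let $\cG\subset\cS$ be any family of sets with $L(\mu_S)<\infty$ for $S\in\cG$.
Then
\begin{equation}
C_{LS}(\mu_{[n]})\leq\sum_{S\in\cS\setminus\cG}r_S\,C_{LS}(\mu_S)
+\sup_{\theta\neq0}\frac{2}{|\theta|^2}\sum_{S\in\cG}r_S\,h_{\mu_S}(\theta)
+8\Delta\max_{S\in\cG}L(\mu_S),
\label{eq:main}
\end{equation}
where an empty maximum is $0$.
\end{theorem}

The choice $\cG=\emptyset$ is exactly \eqref{eq:CW}.
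The middle term is always at most $\sum_{S\in\cG}r_S\,\kappa(\mu_S)$.
The choice $\cG=\cS$ determines the log-Sobolev constant up to an additive error:

\begin{corollary}
\label{cor:twosided}
For every fractional partition, with $\cS$ and $\Delta$ as above,
\[
\kappa(\mu_{[n]})\leq C_{LS}(\mu_{[n]})\leq\kappa(\mu_{[n]})+8\Delta\max_{S\in\cS}L(\mu_S).
\]
In particular,
\begin{equation}
\kappa(\mu_{[n]})\leq C_{LS}(\mu_{[n]})\leq\kappa(\mu_{[n]})+8\max_{i\in[n]}L(\mu_i).
\label{eq:twosided}
\end{equation}
\end{corollary}

For identical factors we obtain a dimension-free rate in the central limit theorem.

\begin{corollary}
\label{cor:clt}
If $\mu\in\cP(\R^d)$ and $L(\mu)<\infty$, then for all $n\geq1$
\[
0\leq C_{LS}(\nu_n)-\kappa(\mu)\leq\frac{8L(\mu)}{n}.
\]
More generally, if $L(\nu_k)<\infty$ for some $k$, the same holds for $n\geq k$ with $8(2k-1)L(\nu_k)/n$ on the right.
\end{corollary}

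The order $1/n$ cannot be improved in general, even when the limit is $1$.

\begin{theorem}
\label{thm:rate}
Let $\mu\in\cP(\R)$ satisfy $C_{LS}(\mu)<\infty$.
Suppose that the supremum defining $\kappa(\mu)$ is attained at some $\theta\neq0$ with $\Lambda_\mu'''(\theta)\neq0$.
Then
\[
\liminf_{n\to\infty}\,n\big(C_{LS}(\nu_n)-\kappa(\mu)\big)>0.
\]
These hypotheses hold for some $\mu$ with mean $0$, variance $1$, $\kappa(\mu)=1$ and $L(\mu)<\infty$.
\end{theorem}

Our last result is a converse to \eqref{eq:CW}.
It shows that a dimension-free improvement of \eqref{eq:CW} must use more information than the numbers $C_{LS}(\mu_S)$, as Theorem~\ref{thm:main} does.

\begin{theorem}
\label{thm:converse}
Let $v$ assign a number $v(S)\in(0,\infty)$ to each nonempty $S\subset[n]$.
The following are equivalent.
\begin{enumerate}[(a)]
\item There are $d\geq1$ and $\mu_1,\ldots,\mu_n\in\cP(\R^d)$ with $C_{LS}(\mu_S)=v(S)$ for all $S$.
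\item For every nonempty $T\subset[n]$ and every fractional cover $(r_S)_{S\subset T}$ of $T$, we have $v(T)\leq\sum_{S\subset T}r_S\,v(S)$.
\end{enumerate}
When these hold, one can take $d=2^n-1$ and make all the $\kappa(\mu_S)$ arbitrarily small.
\end{theorem}

Taking $v(S)=|S|$ shows that $L(\mu_i)$ cannot be replaced in \eqref{eq:twosided} by any universal multiple of $C_{LS}(\mu_i)$.

\subsection{Discussion and related work}

We begin with the hypothesis $L(\mu)<\infty$.
It holds in the following standard settings, each of which is preserved by tilting.
\begin{itemize}
\item If $d\mu=e^{-V-W}dx$ with $V$ $\alpha$-strongly convex and $W$ bounded, then $L(\mu)\leq\alpha^{-1}e^{\sup W-\inf W}$, by the Bakry--\'Emery and Holley--Stroock theorems \cite{BGL}.
\item If $\mu$ is log-concave with bounded support, then $L(\mu)$ is at most a universal constant times the squared diameter of the support \cite{Bobkov}.
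\item If $\pi$ is supported in a ball of radius $R$ and $t>0$, then
\begin{equation}
L(\pi*\gamma_t)\leq6(4R^2+t)e^{4R^2/t}.
\label{eq:CCN}
\end{equation}
Indeed, \cite[Corollary 1]{CCN} gives this bound for $C_{LS}(\pi*\gamma_t)$, and $(\pi*\gamma_t)^\theta$ is a translate of $\pi^\theta*\gamma_t$.
\end{itemize}
To evaluate $\kappa$, the formula $h_\mu(\theta)=\int_0^1s\,\theta^T\nabla^2\Lambda_\mu(s\theta)\theta\,ds$ is often enough.
It gives
\begin{equation}
\|\nabla^2\Lambda_\mu(0)\|_{\mathrm{op}}\leq\kappa(\mu)\leq\sup_\theta\|\nabla^2\Lambda_\mu(\theta)\|_{\mathrm{op}}.
\label{eq:kappacov}
\end{equation}

\begin{example}
Let $\mu$ be the Rademacher distribution, so that $\Lambda_\mu''\leq\Lambda_\mu''(0)=1$.
Corollary~\ref{cor:clt}, applied to $\mu*\gamma_t$, gives
\[
1+t\leq C_{LS}(\nu_n*\gamma_t)\leq1+t+\frac{48(4+t)e^{4/t}}{n}.
\]
Monotonicity bounds the same quantity by $C_{LS}(\mu*\gamma_t)$, which grows exponentially in $1/t$ as $t\to0$ \cite[Remark 3]{CCN}.
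\end{example}

\begin{example}
Let $Y_1,\ldots,Y_n$ be i.i.d.\ with law $\mu\in\cP(\R)$, and let $u_1,\ldots,u_n\in\R^d$ satisfy $\sum_iu_iu_i^T=I$.
The law $\pi$ of $\sum_iY_iu_i$ is a $d$-dimensional marginal of the product measure $\mu^n$.
Since $h_\pi(\theta)=\sum_ih_\mu(\theta\cdot u_i)\leq\kappa(\mu)|\theta|^2/2$, inequality \eqref{eq:twosided} gives
\[
C_{LS}(\pi)\leq\kappa(\mu)+8L(\mu)\max_i|u_i|^2.
\]
The uniform distribution on $[-\sqrt3,\sqrt3]$ has $\Lambda_\mu''\leq1$.
Hence every such marginal of the isotropic cube has log-Sobolev constant $1+O(\max_i|u_i|^2)$, uniformly in $d$ and $n$.
\end{example}

We turn to the questions raised in \cite{CW}.
We always have $C_{LS}(\nu_n)\geq\kappa(\nu_n)=\kappa(\mu)$.
For isotropic $X\sim\mu$,
\[
h_\mu(\theta)=\tfrac12|\theta|^2+\tfrac13\EE(\theta\cdot X)^3+O(|\theta|^4)\qquad\text{as }\theta\to0.
\]
A nonzero third moment therefore forces $\kappa(\mu)>1$, and the conjectured limit must be corrected.
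With that correction, Corollary~\ref{cor:clt} proves the suggested rate whenever some $L(\nu_k)$ is finite, and Theorem~\ref{thm:rate} shows that the rate is optimal.
Finiteness of $C_{LS}(\mu)$ alone does not suffice for Corollary~\ref{cor:clt}: Lemma~\ref{lem:stair} gives a compactly supported $\mu\in\cP(\R)$ with $C_{LS}(\nu_n)=1$ for all $n$ and $\kappa(\mu)$ as small as we like.
We make no claim about the rate when every $L(\nu_k)$ is infinite, and we have not optimized the constant $8$.

Finally, we describe the closest earlier work.
Inequality \eqref{eq:CW} and its Poincar\'e analogue \cite{Courtade} both come from Shearer's inequality, which we also use.
Johnson \cite{Johnson} and Courtade \cite{Courtade} improved the subadditivity of Poincar\'e constants by exploiting the variance of the gradient of the test function.
Their estimates give the rate $O(1/\log n)$ for Poincar\'e constants, as explained in \cite{Courtade}.
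We use the same idea for the score.
Decomposing entropy by successive conditioning is the martingale method of Lu and Yau \cite{LuYau}.
Delgadino, Gvalani and Rosenzweig \cite{DGR} condition on random subsets of particles to identify the limit of the log-Sobolev constant of mean-field Gibbs measures on the torus.

The number $\kappa(\mu)$ is the Polyak--{\L}ojasiewicz constant of the Cram\'er transform of $\mu$.
In this respect Corollary~\ref{cor:clt} parallels the low-temperature limit found by Chewi and Stromme \cite{ChewiStromme}.
In dimension one, the local Cram\'er theorems of \cite{GOVW,MenzOtto} compare the potential of $\mu^{*n}$ with that transform.
Combined with the Bakry--\'Emery criterion, they lead to $\sup\Lambda_\mu''$, which can be larger than $\kappa(\mu)$.
Log-Sobolev inequalities that are uniform over tilts are a familiar hypothesis for spin systems; see for instance \cite{BBD}.
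Theorem~\ref{thm:converse} answers, for log-Sobolev constants, the question that Madiman and Ghassemi \cite{MG} studied for entropy powers.
The duality step in its proof is the representation of totally balanced games by additive games \cite{KalaiZemel}.

\section{Proofs}

The proof of Theorem~\ref{thm:main} compares the conditional law of each block of summands with an exponential tilt, whose parameter is a conditional expectation of the score.
The cost of this comparison is controlled by increments of a Fisher information.
We make these increments telescope by deleting blocks at random times.

By truncation and Fatou's lemma, \eqref{eq:lsi} extends to all $C^1$ functions with $f,\nabla f\in L^2(\mu)$.
Consequently, if $d\nu=G\,d\mu$ is a probability measure, $G>0$ is $C^1$ and $\nabla\log G$ is bounded, then
\begin{equation}
2D(\nu\|\mu)\leq C_{LS}(\mu)\int|\nabla\log G|^2\,d\nu.
\label{eq:lsi2}
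\end{equation}
Call a function \emph{regular} if it is $C^1$, bounded, bounded below by a positive number, and has bounded gradient.
To prove $C_{LS}(\mu)\leq C$, it suffices to prove \eqref{eq:lsi2} with constant $C$ for regular $G$: take $G$ proportional to $f^2+\epsilon$ and let $\epsilon\to0$.

For $q>1$, define
\begin{equation}
R^q_\mu(\theta)=\frac{\Lambda_\mu(q\theta)-q\Lambda_\mu(\theta)}{q-1}=\frac{q}{q-1}\int_1^qh_\mu(s\theta)\,\frac{ds}{s^2}.
\label{eq:renyi}
\end{equation}
The second equality is Herbst's identity $\frac{d}{ds}\big(\Lambda_\mu(s\theta)/s\big)=h_\mu(s\theta)/s^2$.
The quantity $R^q_\mu(\theta)$ is the R\'enyi divergence of order $q$ of $\mu^\theta$ from $\mu$, and the next lemma rests on a standard change of measure (compare \cite[Lemma 1]{CCN}).

\begin{lemma}
\label{lem:tilt}
Suppose $L(\mu)<\infty$, and let $d\nu=G\,d\mu$ be a probability measure with $G$ regular.
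For all $q>1$ and $\theta\in\R^d$,
\[
2D(\nu\|\mu)\leq2R^q_\mu(\theta)+\frac{q}{q-1}L(\mu)\int|\nabla\log G-\theta|^2\,d\nu.
\]
\end{lemma}
\begin{proof}
We have $D(\nu\|\mu^{s\theta})=D(\nu\|\mu)-s\theta\cdot\int x\,d\nu+\Lambda_\mu(s\theta)$ for every $s$.
Using $s=1$ and $s=q$ to eliminate the mean gives
\[
(q-1)D(\nu\|\mu)=qD(\nu\|\mu^\theta)-D(\nu\|\mu^{q\theta})+(q-1)R_\mu^q(\theta).
\]
Discard the term $-D(\nu\|\mu^{q\theta})\leq0$, and apply \eqref{eq:lsi2} to $\mu^\theta$.
\end{proof}

We now fix the data of Theorem~\ref{thm:main} and a regular $F$ with $\int F\,d\mu_{[n]}=1$.
Let $X_1,\ldots,X_n$ be the coordinates on $(\R^d)^n$, and let $Q=\mu_1\times\cdots\times\mu_n$.
For $A\subset[n]$, possibly empty, write $X_A=(X_i)_{i\in A}$ and $U_A=\sum_{i\in A}X_i$.
Define $P$ by $dP=F(U_{[n]})\,dQ$.
The marginals $P_A$ and $Q_A$ of $X_A$ satisfy
\[
\frac{dP_A}{dQ_A}=F_A(U_A),\qquad F_A(x):=\EE_Q\big[F(x+U_{[n]\setminus A})\big],
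\]
and each $F_A$ is regular.
Differentiation under the integral sign and Bayes' rule give
\[
\rho_A:=\nabla\log F_A(U_A)=\EE_P\big[\nabla\log F(U_{[n]})\,\big|\,X_A\big].
\]
Define the set functions
\[
H(A)=D(P_A\|Q_A),\qquad J(A)=\EE_P|\rho_A|^2.
\]
Our task is to bound $2H([n])$ by a multiple of $J([n])$.

Since the $\rho_A$ are conditional expectations of one vector,
\begin{equation}
J(B)-J(A)=\EE_P|\rho_B-\rho_A|^2\geq0\qquad\text{for }A\subset B.
\label{eq:pyth}
\end{equation}
For disjoint $S$ and $T$, put $H(S|T)=H(S\cup T)-H(T)$.
This is the average relative entropy, with respect to $Q_S$, of the conditional law of $X_S$ given $X_T$ under $P$.
It is non-negative, and by convexity of relative entropy it is non-decreasing in $T$.
We use Shearer's inequality in the following form (see \cite{MT}).
If $V$ is a random subset of $S$ with $\PP(i\in V)\leq p$ for all $i$, then
\begin{equation}
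\EE H(V|T)\leq p\,H(S|T).
\label{eq:shearer}
\end{equation}
Indeed, with $V_{<i}=\{j\in V:j<i\}$, the chain rule gives
\[
H(V|T)=\sum_{i\in V}H(\{i\}|T\cup V_{<i})\leq\sum_{i\in V}H(\{i\}|T\cup S_{<i}),
\]
and \eqref{eq:shearer} follows on taking expectations.
Here and in the rest of the proof of Theorem~\ref{thm:main}, $\EE$ without a subscript averages over random sets.

\begin{lemma}
\label{lem:block}
Let $S\in\cS$ and $A\cup S\subset B\subset[n]$.
If $C_{LS}(\mu_S)<\infty$, then
\begin{equation}
2H(S|B\setminus S)\leq C_{LS}(\mu_S)\,J([n]).
\label{eq:block1}
\end{equation}
If $L(\mu_S)<\infty$, then for every $q>1$
\begin{equation}
2H(S|B\setminus S)\leq2\,\EE_PR^q_{\mu_S}(\rho_A)+\frac{2q}{q-1}L(\mu_S)\big(J(B)-J(A\setminus S)\big).
\label{eq:block2}
\end{equation}
\end{lemma}
\begin{proof}
Put $T=B\setminus S$.
Under $P$, the conditional law $\nu$ of $U_S$ given $X_T$ has the regular density
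\[
G(y)=F_B(U_T+y)/F_T(U_T)
\]
with respect to $\mu_S$.
Thus $H(S|T)=\EE_PD(\nu\|\mu_S)$ and $\nabla\log G(U_S)=\rho_B$.
Averaging \eqref{eq:lsi2} and using $J(B)\leq J([n])$ proves \eqref{eq:block1}.

The conditional mean of $\rho_B$ given $X_T$ is $\rho_T$.
So for each value of $X_T$, Lemma~\ref{lem:tilt} gives, simultaneously for all $\theta\in\R^d$,
\[
2D(\nu\|\mu_S)\leq2R^q_{\mu_S}(\theta)+\frac{q}{q-1}L(\mu_S)\Big(\EE_P\big[|\rho_B-\rho_T|^2\,\big|\,X_T\big]+|\rho_T-\theta|^2\Big).
\]
We may therefore substitute $\theta=\rho_A$ pointwise and integrate against $P$.
It remains to bound the two quadratic terms.
Since $A\setminus S\subset T$, \eqref{eq:pyth} gives
\[
\EE_P|\rho_B-\rho_T|^2\leq J(B)-J(A\setminus S).
\]
Let $\Pi_T$ and $\Pi_A$ denote conditional expectation given $X_T$ and $X_A$ in $L^2(P)$.
Then
\[
\rho_T-\rho_A=(\Pi_T-\Pi_A)(\rho_B-\rho_{A\setminus S}).
\]
A difference of two orthogonal projections lies between $-I$ and $I$, so it has norm at most $1$.
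Hence $\EE_P|\rho_T-\rho_A|^2\leq J(B)-J(A\setminus S)$ as well.
\end{proof}

Next we choose the sets $A$ and $B$.
Attach to each $T\in\cS$ an independent Poisson clock of rate $r_T$.
Start from $[n]$, and delete the elements of $T$ whenever its clock rings.
Let $A_t$ be the set remaining at time $t$.
For $S\in\cS$, write $T\sim S$ if $T\cap S\neq\emptyset$.
Let $B_t^S$ be the set that would remain at time $t$ if all clocks with $T\sim S$ were ignored.
Then $A_t\cup S\subset B_t^S$, and $\PP(i\in A_t)\leq e^{-t}$ by the covering condition.
That condition also gives $\Delta\geq1$.
Since $(A_t)$ is a finite Markov chain, every set function $\phi$ satisfies
\begin{equation}
-\frac{d}{dt}\EE\phi(A_t)=\sum_{S\in\cS}r_S\,\EE\big[\phi(A_t)-\phi(A_t\setminus S)\big].
\label{eq:generator}
\end{equation}

\begin{lemma}
\label{lem:entropy}
For every $\lambda\geq1$,
\[
H([n])\leq\int_0^\infty\lambda e^{-\lambda t}\sum_{S\in\cS}r_S\,\EE H(S|B_t^S\setminus S)\,dt.
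\]
\end{lemma}
\begin{proof}
Let $m(t)=\EE H(A_t)$.
By \eqref{eq:shearer}, $m(t)\leq e^{-t}m(0)$.
The set $A_t\cap S$ depends only on the clocks with $T\sim S$, so it is independent of $B_t^S$.
Applying \eqref{eq:generator}, monotonicity in the conditioning set, and \eqref{eq:shearer} in turn,
\begin{align*}
-m'(t)&=\sum_Sr_S\,\EE H(A_t\cap S|A_t\setminus S)\\
&\leq\sum_Sr_S\,\EE H(A_t\cap S|B_t^S\setminus S)
\leq e^{-t}\sum_Sr_S\,\EE H(S|B_t^S\setminus S).
\end{align*}
The integral in the statement is therefore at least
\begin{align*}
-\lambda\int_0^\infty e^{-(\lambda-1)t}m'(t)\,dt
&=\lambda m(0)-\lambda(\lambda-1)\int_0^\infty e^{-(\lambda-1)t}m(t)\,dt\\
&\geq\lambda m(0)-(\lambda-1)m(0)=H([n]).\qedhere
\end{align*}
\end{proof}

\begin{lemma}
\label{lem:fisher}
Let $j(t)=\EE J(A_t)$.
Then
\[
\sum_{S\in\cS}r_S\,\EE\big[J(B_t^S)-J(A_t\setminus S)\big]\leq-e^{\Delta t}j'(t).
\]
\end{lemma}
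\begin{proof}
Put $g_T(A)=J(A)-J(A\setminus T)\geq0$, so that $-j'(t)=\sum_Tr_T\,\EE g_T(A_t)$ by \eqref{eq:generator}.
Fix $S$ and $t$.
For $0\leq s\leq t$, let $W_s$ be the set remaining when the clocks with $T\sim S$ run until time $s$ and all other clocks run until time $t$.
Thus $W_0=B_t^S$ and $W_t=A_t$.
As in \eqref{eq:generator},
\[
-\frac{d}{ds}\EE J(W_s)=\sum_{T\sim S}r_T\,\EE g_T(W_s).
\]
Consider the event that no clock with $T\sim S$ rings during $(s,t]$.
It is independent of $W_s$, it has probability at least $e^{-\Delta(t-s)}$, and on it $A_t=W_s$.
Hence $\EE g_T(W_s)\leq e^{\Delta(t-s)}\EE g_T(A_t)$.
Integration over $s$ gives
\[
\EE\big[J(B_t^S)-J(A_t)\big]\leq\frac{e^{\Delta t}-1}{\Delta}\sum_{T\sim S}r_T\,\EE g_T(A_t).
\]
Multiply by $r_S$ and sum over $S$.
Since $\sum_{S\sim T}r_S\leq\Delta$ for each $T\in\cS$, we get
\[
\sum_Sr_S\,\EE\big[J(B_t^S)-J(A_t)\big]\leq-(e^{\Delta t}-1)j'(t).
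\]
Adding \eqref{eq:generator} with $\phi=J$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
We may assume that the first term on the right of \eqref{eq:main} is finite.
The second term is finite because $\kappa\leq L$.
Let $K$ be any number strictly larger than the second term, and let $M>2\Delta\max_{S\in\cG}L(\mu_S)$.
Both numbers are positive.
By \eqref{eq:renyi},
\[
2\sum_{S\in\cG}r_SR^q_{\mu_S}(\theta)\leq\frac{q}{q-1}\int_1^qK|s\theta|^2\,\frac{ds}{s^2}=qK|\theta|^2.
\]
Apply \eqref{eq:block2} with $A=A_t$ and $B=B_t^S$, and note that the vector $\rho_{A_t}$ is the same for every $S$.
Sum over $\cG$ and average over the clocks.
All terms in the sum of Lemma~\ref{lem:fisher} are non-negative, so for every $t\geq0$ and $q>1$ we obtain
\begin{equation}
2\sum_{S\in\cG}r_S\,\EE H(S|B_t^S\setminus S)\leq qKj(t)-\frac{q}{q-1}\,\frac{M}{\Delta}\,e^{\Delta t}j'(t).
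\label{eq:good}
\end{equation}

Substitute $u=e^{-\Delta t}\in(0,1]$ and $\psi(u)=j(t)$.
The function $\psi$ is bounded, non-negative and non-decreasing, with $\psi(1)=J([n])$.
The right side of \eqref{eq:good} becomes
\[
qK\psi(u)+\frac{q}{q-1}M\psi'(u).
\]
Choose $q=1+2M/(Ku)$, and put $b(u)=Ku^2+4Mu$.
Then
\[
2u\,qK=b'(u),\qquad 2u\,\frac{q}{q-1}M=Ku^2+2Mu\leq b(u).
\]
For $\lambda=2\Delta$, the measure $\lambda e^{-\lambda t}dt$ is carried to $2u\,du$.
Therefore
\[
\int_0^\infty\lambda e^{-\lambda t}\,2\sum_{S\in\cG}r_S\,\EE H(S|B_t^S\setminus S)\,dt
\leq\int_0^1(b\psi)'(u)\,du=(K+4M)\,J([n]).
\]
Use Lemma~\ref{lem:entropy} with this $\lambda$, and bound the terms with $S\notin\cG$ by \eqref{eq:block1}.
The result is
\[
2H([n])\leq\Big(\sum_{S\in\cS\setminus\cG}r_S\,C_{LS}(\mu_S)+K+4M\Big)J([n]).
\]
This is the log-Sobolev inequality for $\mu_{[n]}$ and the arbitrary regular density $F$.
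Letting $K$ and $M$ decrease to their lower limits gives \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor:twosided} and \ref{cor:clt}]
The lower bounds are instances of $\kappa\leq C_{LS}$.
For the upper bound in Corollary~\ref{cor:twosided}, we may assume that $L(\mu_S)<\infty$ for all $S\in\cS$, and we take $\cG=\cS$.
Additivity of $h$ and the partition condition give $\sum_Sr_Sh_{\mu_S}=h_{\mu_{[n]}}$, so the middle term of \eqref{eq:main} is $\kappa(\mu_{[n]})$.
The partition into singletons has $\Delta=1$, which gives \eqref{eq:twosided}.

For Corollary~\ref{cor:clt}, note that $h_{\nu_n}(\theta)=nh_\mu(\theta/\sqrt n)$, so $\kappa(\nu_n)=\kappa(\mu)$.
The case $n=k$ follows from $C_{LS}\leq L$.
For $n>k$, let each $\mu_i$ be the law of $X/\sqrt n$ with $X\sim\mu$, and give weight $1/k$ to each of the $n$ cyclic intervals of length $k$ in $[n]$.
This is a fractional partition with $\Delta\leq(2k-1)/k$.
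By scaling, $L(\mu_S)=(k/n)L(\nu_k)$ for each interval $S$.
Now apply Corollary~\ref{cor:twosided}.
\end{proof}

To show that the rate is optimal, we perturb the extremal tilt on the scale of its fluctuations.

\begin{proof}[Proof of Theorem \ref{thm:rate}]
Write $\Lambda=\Lambda_\mu$ and $\kappa=\kappa(\mu)$.
The function $t\mapsto h_\mu(t)-\kappa t^2/2$ has derivative $t(\Lambda''(t)-\kappa)$ and is maximal at $\theta$.
Hence $\Lambda''(\theta)=\kappa$, and this number is positive because $\mu$ is not a point mass.
Let $U$ have law $\pi=(\mu^{*n})^\theta$, and let $Z=(U-n\Lambda'(\theta))/\sqrt{n\kappa}$, which has mean $0$ and variance $1$.
For a fixed $\epsilon$ with $|\epsilon|\leq1/4$, put
\[
w(z)=1+\epsilon(\cos z-\EE\cos Z)\geq\tfrac12,\qquad d\nu=w(Z)\,d\pi.
\]
Let $I_n$ be the integral in \eqref{eq:lsi2} for $\nu$ relative to $\mu^{*n}$.
Direct computation gives
\begin{align*}
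2D(\nu\|\mu^{*n})&=2D(\nu\|\pi)+n\kappa\theta^2+2\theta\sqrt{n\kappa}\,\EE[Zw(Z)],\\
n\kappa I_n&=n\kappa\theta^2+2\theta\sqrt{n\kappa}\,\EE[w'(Z)]+\EE[w'(Z)^2/w(Z)].
\end{align*}
Thus $I_n\to\theta^2$, and
\begin{equation}
2D(\nu\|\mu^{*n})-n\kappa I_n\geq2\epsilon\theta\sqrt{n\kappa}\,\EE[Z\cos Z+\sin Z]-2\epsilon^2.
\label{eq:excess}
\end{equation}
Let $\varphi_n(s)=\EE e^{isZ}$.
The expectation in \eqref{eq:excess} is the imaginary part of $\varphi_n'(1)+\varphi_n(1)$.
Since $\Lambda$ is analytic near $\theta$, we have $\varphi_n(1)\to e^{-1/2}$ and
\[
\frac{\varphi_n'(1)}{\varphi_n(1)}
=i\sqrt{\frac n\kappa}\Big(\Lambda'\Big(\theta+\frac{i}{\sqrt{n\kappa}}\Big)-\Lambda'(\theta)\Big)
=-1-\frac{i\Lambda'''(\theta)}{2\kappa^{3/2}\sqrt n}+O(1/n).
\]
The right side of \eqref{eq:excess} therefore tends to $-\epsilon\theta\Lambda'''(\theta)e^{-1/2}/\kappa-2\epsilon^2$.
This is positive for a small $\epsilon$ of the appropriate sign.
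By scaling and \eqref{eq:lsi2},
\[
n\big(C_{LS}(\nu_n)-\kappa\big)=C_{LS}(\mu^{*n})-n\kappa\geq\frac{2D(\nu\|\mu^{*n})-n\kappa I_n}{I_n},
\]
and the first assertion follows.

For the example, let $s\geq0$ and let $\pi_s$ be the spectral measure, at the first basis vector, of the matrix
\[
N_s=\begin{pmatrix}0&1&0\\1&0&1\\0&1&s\end{pmatrix}.
\]
It has at most three atoms, and its first five moments are $0,1,0,2,s$.
Put $k_s(\theta)=h_{\pi_s}(\theta)-\theta^2/2$, which is jointly continuous in $(s,\theta)$.
Uniformly for $s$ in bounded sets,
\begin{equation}
k_s(\theta)=-\theta^4/8+O(|\theta|^5)\ \text{ as }\theta\to0,\qquad k_s(\theta)\leq\|N_s\|_{\mathrm{op}}|\theta|-\theta^2/2.
\label{eq:ks}
\end{equation}
Let $E$ be the closed set of those $s\geq0$ for which $k_s\leq0$ on $\R$.
It contains $0$, because $\Lambda_{\pi_0}(\theta)=2\log\cosh(\theta/\sqrt2)$ has second derivative at most $1$.
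It is also bounded.
Indeed, for $s\in E$, Herbst's identity gives $\Lambda_{\pi_s}(\theta)\leq\theta^2/2$, which bounds the fifth moment $s$.

Let $\sigma=\max E$.
For each $s>\sigma$ there is a point where $k_s>0$.
By \eqref{eq:ks}, these points stay in a compact subset of $\R\setminus\{0\}$ as $s\downarrow\sigma$.
Hence the non-positive function $k_\sigma$ vanishes at some $\theta_*\neq0$.

Write now $\Lambda=\Lambda_{\pi_\sigma}$, and suppose that $\Lambda'''(\theta_*)=0$.
Since $k_\sigma'(\theta)=\theta(\Lambda''(\theta)-1)$ and $k_\sigma$ is maximal at $\theta_*$, the first two derivatives of $k_\sigma$ vanish there, and then so does the third.
Thus $\Lambda''-1$ has a zero of order at least three at $\theta_*$.
It also has a double zero at $0$, and by Rolle's theorem a zero strictly between $0$ and $\theta_*$.
This makes six zeros, counted with multiplicity.
But $e^{2\Lambda}(\Lambda''-1)$ is a nonzero linear combination of the functions $e^{(x+y)\theta}$, where $x,y$ are atoms of $\pi_\sigma$.
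There are at most six such functions, so repeated use of Rolle's theorem allows at most five real zeros.
This contradiction shows that $\Lambda'''(\theta_*)\neq0$.

Finally, let $\mu$ be the law of $(Y+Y')/\sqrt2$, where $Y\sim\pi_\sigma$ and $Y'\sim\gamma_1$ are independent.
It has mean $0$ and variance $1$, and $L(\mu)<\infty$ by \eqref{eq:CCN}.
Moreover $h_\mu(\theta)=\theta^2/2+k_\sigma(\theta/\sqrt2)$.
So $\kappa(\mu)=1$, the supremum is attained at $\sqrt2\,\theta_*$, and $\Lambda_\mu'''(\sqrt2\,\theta_*)=2^{-3/2}\Lambda'''(\theta_*)\neq0$.
\end{proof}

The proof of Theorem~\ref{thm:converse} uses measures with very small support whose log-Sobolev constants add exactly, as those of Gaussians do.
We obtain them by collapsing a Gaussian outside a sparse sequence of short intervals.

\begin{lemma}
\label{lem:stair}
For every $\epsilon\in(0,1]$ there are measures $\eta_a\in\cP(\R)$, $a\geq0$, with $\eta_a$ supported in $[0,a\epsilon]$, such that
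\[
C_{LS}(\eta_{a_1}*\cdots*\eta_{a_m})=a_1+\cdots+a_m
\]
for all $m\geq1$ and $a_1,\ldots,a_m\geq0$.
\end{lemma}
\begin{proof}
For $k\geq1$ let $t_k=2^{k^2}$ and $\ell_k=\epsilon2^{-k}$.
Let $\Phi(z)$ be the Lebesgue measure of
\[
(-\infty,z]\cap\bigcup_{k\geq1}[t_k-\ell_k,t_k].
\]
Then $\Phi$ is non-decreasing and $1$-Lipschitz, with values in $[0,\epsilon]$.
Let $\eta_0=\delta_0$, and for $a>0$ let $\eta_a$ be the law of $a\Phi(Z)$ with $Z\sim\gamma_{1/a}$.
The Gaussian log-Sobolev inequality, applied to $f(a\Phi(\cdot))$, gives $C_{LS}(\eta_a)\leq a$.
The upper bound in the lemma follows from \eqref{eq:CW}.

For the lower bound we may assume that all $a_i>0$.
Let $Z_i\sim\gamma_{1/a_i}$ be independent, and put $a=\sum_ia_i$ and $U=\sum_ia_i\Phi(Z_i)$.
Define
\[
x_k=a\Phi(t_k),\quad w_k=\tfrac12\ell_k\min_ia_i,\quad p_k=\PP(U\geq x_k),\quad \tilde p_k=\PP(U\geq x_k-w_k).
\]
Gaussian tail estimates give a constant $c>0$, independent of $k$, with
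\[
p_k\geq\prod_i\PP(Z_i\geq t_k)\geq c\,t_k^{-m}e^{-at_k^2/2}.
\]
To bound $\tilde p_k$, suppose that $U\geq x_k-w_k$ and that $Z_i\leq t_{k+1}-1$ for all $i$.
Then the numbers $a_i(\Phi(t_k)-\Phi(Z_i))$ are non-negative and have sum at most $w_k$.
This forces $Z_i\geq t_k-\ell_k$, and hence $t_k-Z_i\leq\Phi(t_k)-\Phi(Z_i)$, for every $i$.
Therefore $\sum_ia_iZ_i\geq at_k-w_k$.
This sum has law $\gamma_a$, and $t_{k+1}/t_k\to\infty$.
So for large $k$,
\[
\tilde p_k\leq e^{-(at_k-w_k)^2/(2a)}+\sum_ie^{-a_i(t_{k+1}-1)^2/2}\leq2e^{-at_k^2/2+t_kw_k}.
\]

Fix $\delta>0$ and put $\lambda_k=(1+\delta)t_k/2$.
Let $f$ be the continuous function that vanishes to the left of $x_k-w_k$, equals $e^{\lambda_k(x-x_k+w_k)}-1$ on $[x_k-w_k,x_k]$, and is constant to the right of $x_k$.
Set $f'=0$ at the two corners.
Then $f$ may be used in \eqref{eq:lsi}: multiply $f'$ by continuous cutoffs that increase to the indicator of $(x_k-w_k,x_k)$, integrate, and pass to the limit.
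With norms and entropy taken under the law of $U$,
\[
\|f'\|_2\leq\lambda_k\big(\|f\|_2+\sqrt{\tilde p_k}\big),\qquad
\|f\|_2\geq(e^{\lambda_kw_k}-1)\sqrt{p_k}.
\]
Since $t_kw_k$ is a constant multiple of $2^{k^2-k}$, the bounds on $p_k$ and $\tilde p_k$ give
\[
\frac{\sqrt{\tilde p_k}}{\|f\|_2}=O\big(t_k^{m/2}e^{-\delta t_kw_k/2}\big)\to0.
\]
The function $f$ vanishes outside a set of probability $\tilde p_k$, so Jensen's inequality gives $\Ent(f^2)\geq\|f\|_2^2\log(1/\tilde p_k)$.
Altogether,
\[
C_{LS}(\eta_{a_1}*\cdots*\eta_{a_m})\geq\frac{\log(1/\tilde p_k)}{2\lambda_k^2(1+o(1))}\geq\frac{a-o(1)}{(1+\delta)^2}.
\]
Let $k\to\infty$ and then $\delta\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
That (a) implies (b) is \eqref{eq:CW}.
Assume (b), and fix a nonempty $T\subset[n]$.
The minimum of $\sum_{S\subset T}r_Sv(S)$ over fractional covers of $T$ equals $v(T)$.
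By linear programming duality, there are numbers $a_i^T\geq0$, $i\in T$, with
\[
\sum_{i\in T}a_i^T=v(T),\qquad\sum_{i\in S}a_i^T\leq v(S)\quad\text{for all nonempty }S\subset T.
\]
Let $d=2^n-1$, and index the coordinates of $\R^d$ by the nonempty sets $T$.
Fix $\epsilon\in(0,1]$.
Let $\mu_i$ be the product measure whose factor in coordinate $T$ is $\eta_{a_i^T}$ if $i\in T$, and $\gamma_{\epsilon^2}$ if $i\notin T$.

Each $\mu_S$ is again a product measure, so $C_{LS}(\mu_S)$ is the largest of the constants of its factors.
If $S\subset T$, Lemma~\ref{lem:stair} shows that the factor in coordinate $T$ has constant $\sum_{i\in S}a_i^T\leq v(S)$, with equality when $T=S$.
If $S\not\subset T$, that factor is a measure supported in $[0,v(T)\epsilon]$, convolved with $\gamma_{l\epsilon^2}$ for some $1\leq l\leq n$.
By \eqref{eq:CCN}, its constant is at most
\[
6\big(4v(T)^2+n\big)e^{4v(T)^2}\epsilon^2.
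\]
For small $\epsilon$ these bounds are all less than $\min_Sv(S)$, and then $C_{LS}(\mu_S)=v(S)$ for every $S$.

Finally, every tilt of $\mu_S$ is a product measure whose factors have variance at most $(n+\max_Tv(T)^2)\epsilon^2$.
By \eqref{eq:kappacov}, the same number bounds $\kappa(\mu_S)$, and it tends to $0$ with $\epsilon$.
\end{proof}

\end{document}
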